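\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ns}[1]{\lVert #1\rVert_{\mathrm{s}}}
\newcommand{\nw}[1]{\lVert #1\rVert_{\mathrm{e}}}
\newcommand{\np}[1]{\lVert #1\rVert_{+}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Polynomial-Time Inference in Arbitrary Hidden semi-Markov Models\\ with a Fixed Number of States}
\author{Claude}
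\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden semi-Markov model (HSMM) lets each of its latent states persist for a random time with an arbitrary distribution. Spectral inference in such models relies on rank and positivity assumptions and on well-conditioned moment matrices. In this paper, we show that none of this is needed when the number of states is fixed. Given training sequences from any HSMM with $k$ states and $m$ symbols, our algorithm learns the distribution of the first $T$ observations to total variation error $\varepsilon$ in time $(kmT)^{O(k^4)}\,\mathrm{poly}(1/\varepsilon)$. The bound involves no singular value, separation, mixing time or maximum duration. The algorithm rests on a new inequality, which controls the whole sequence distribution by moments whose order depends only on $k$. We also prove that the moment order required to determine an arbitrary HSMM is $\Theta(k^2)$, and that every statistical query algorithm has complexity $T^{\Omega(k)}$.
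\end{abstract}

\section{Introduction}

In a hidden Markov model (HMM), the time spent in a latent state is geometrically distributed. Hidden semi-Markov models (HSMMs) remove this restriction by giving every state its own duration distribution. They are widely used for data, such as speech and human activity, that move among a few regimes with long and irregular sojourns \cite{yu}. The number of states $n_x$ is then small, while the maximum duration $n_d$ can be as large as the sequence itself.

A basic task is to use training sequences to compute the probability of a new sequence. The difficulty is computational. Expectation maximization can stop at a local optimum, and a search over the roughly $n_xn_d$ duration parameters takes time exponential in $n_d$. One may rewrite the model as an HMM with $n_xn_d$ states, but learning general HMMs is as hard as learning parities with noise \cite{mr}.

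Efficient algorithms for HMMs therefore ask for more. The spectral methods of \cite{mr,hkz,ahk} require well-conditioned transition and emission matrices. The results of \cite{skl} allow more states than symbols, under conditions that include well-conditioned transitions and random emissions. The HMM obtained from an HSMM satisfies neither set of conditions, since each emission distribution is repeated $n_d$ times. Arbitrary HMMs can be learned if the learner may sample continuations of prefixes of its choice \cite{kkmz,lm}, but a fixed training set gives no such access.

The closest earlier work is that of Melnyk and Banerjee \cite{mb}, who derived a spectral algorithm for HSMMs. Their key idea is to build moments from a few non-consecutive observations, namely $\lceil 1+\log n_d/\log n_x\rceil$ on each side of a time step. They assume that the emission matrix has full column rank, that the transition matrix is positive and invertible, and that every duration has positive probability. Their estimator inverts moment matrices whose singular values are not bounded below by these assumptions. This leaves open whether HSMMs as a class can be learned in polynomial time, even when $n_x$ is fixed.

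In this paper, we show that they can. Writing $k=n_x$, we make three contributions:
\begin{itemize}
\item We give an algorithm that learns \emph{every} HSMM in total variation, in time polynomial in the sequence length, the alphabet size and the inverse accuracy for each fixed $k$. Emission distributions may be dependent, equal or arbitrarily close. Transitions may be singular, periodic or reducible, and durations are unrestricted. To our knowledge this is the first such guarantee.
\item We show that moments of order $O(k^2)$ determine the distribution of every HSMM, \emph{whatever the durations}, and that order $\Omega(k^2)$ can be necessary. For HMMs, in contrast, order $2k-1$ suffices \cite{paz}.
\item We show that the degree of the polynomial must grow at least linearly in $k$ for all statistical query algorithms, a class that includes ours.
\end{itemize}
The main new ingredient is Theorem~\ref{thm:stable}. It says that sparse sets of observations capture, with only polynomial loss, everything that a long sequence reveals about the hidden state.

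Some remarks on the scope of these results are needed. As in \cite{mb}, we learn sequence probabilities and do not recover parameters, which are not identifiable in this generality. Whereas \cite{mb} uses one set of positions, we use polynomially many sets of bounded size. Our training sequences have length $\min\{8T+1,O(k^4n_d)\}$, so for very long durations they exceed the test length $T$ by a constant factor. Finally, our exponent $O(k^4)$ does not match the lower bound, and we make no claim of practical speed.

The paper is organized as follows. Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:rank} gives the rank analysis on which it depends. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. The proof of Theorem~\ref{thm:stable} is in Appendix~\ref{app:stable}.

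\section{Notation and Preliminaries}
\label{sec:notation}

Throughout, $k\ge2$ bounds the number of states and $\Sigma$ is an alphabet of $m\ge 2$ letters. Constants in $O(\cdot)$ are absolute. Total variation distance is half the $\ell_1$ distance.

\textbf{Words and Patterns} A \emph{word} is a finite string of letters, and $\varnothing$ is the empty word. A \emph{pattern} is a string over $\Sigma\cup\{*\}$, where $*$ marks an unobserved position. Its \emph{order} is the number of its observed positions. Put $q=30k^3$. A pattern is \emph{sparse} if its observed positions can be covered by $q$ intervals of length $k$. Let $\cP_\ell$ be the set of sparse patterns of length at most $\ell$. It contains $\varnothing$, is closed under reversal, and satisfies
\begin{equation}\label{eq:count}
|\cP_\ell|\le(\ell+1)^{q+1}(m+1)^{kq}.
\end{equation}

\textbf{Operator Products} Given linear operators $(A_a)_{a\in\Sigma}$, we put $A_*=\sum_aA_a$ and $A_p=A_{p_n}\cdots A_{p_1}$ for a pattern $p=p_1\cdots p_n$. Thus $A_p$ is the sum of $A_w$ over the words $w$ that match $p$.

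\textbf{Normed Spaces} We use two classical facts about a real normed space of dimension $n$ \cite{woj}. By John's theorem, it has a Euclidean norm $|\cdot|$ with $|x|\le\nm{x}\le\sqrt n\,|x|$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals $g_1,\dots,g_n$ have dual norm one. With the Hahn--Banach theorem, the latter gives a projection of norm at most $n$ onto any $n$-dimensional subspace of a normed space. It also gives $\nm{x}\le\sum_j|g_j(x)|$, so for any finite family of vectors $x_w$,
\begin{equation}\label{eq:auerbach}
\sum_w|g(x_w)|\le1\ \text{ for all $g$ of dual norm one}\quad\Longrightarrow\quad\sum_w\nm{x_w}\le n .
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

We use the model of \cite{mb}. At time $t$ there is a state $x_t\in\{1,\dots,k\}$ and a counter $d_t\in\{1,\dots,n_d\}$. The observation $o_t\in\Sigma$ is drawn from a distribution $O_{x_t}$, independently of everything else given $x_t$. If $d_t>1$, the state stays the same and the counter decreases by one. If $d_t=1$, the next state $j$ is drawn from $X(\cdot|x_t)$ and its counter from $D(\cdot|j)$. The pair $(x_1,d_1)$ has distribution $\pi$. \emph{We make no assumption on $O$, $X$, $D$ or $\pi$.}

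For a pattern $p$, let $P(p)$ be the probability that the observed sequence begins with a word matching $p$. Given independent training sequences, we want a distribution $\hat P$ on $\Sigma^T$ that is close to $P$ and can be evaluated efficiently.

\subsection{HSMM in Operator Notation}

Let $E=\R^{kn_d}$ have the basis $e_{i,d}$, and let $E_i$ be the span of $e_{i,1},\dots,e_{i,n_d}$. The transition matrix of $(x_t,d_t)$ is $V=S+G$, where
\[
Se_{i,d}=e_{i,d-1},\quad Ge_{i,d}=0\quad(d>1),\qquad Se_{i,1}=0,\quad Ge_{i,1}=\sum_jX(j|i)\,u_j,
\]
and $u_j=\sum_dD(d|j)e_{j,d}$. Let $\hat O_a$ act on $E_i$ as multiplication by $O_i(a)$, and put $A_a=V\hat O_a$. Then $A_*=V$ and $P(p)=\one^\top A_p\pi$. Our analysis uses the following structure of these operators.

\begin{definition}
A \emph{$k$-system} consists of a finite-dimensional space $E=E_1\oplus\dots\oplus E_k$, probability vectors $O_1,\dots,O_k$ on $\Sigma$, and operators $A_a=S\hat O_a+G_a$, such that:
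\begin{enumerate}
\item $SE_i\subseteq E_i$, and $\hat O_a$ acts on $E_i$ as multiplication by $O_i(a)$;
\item there are graded subspaces $U$ of dimension at most $k$ and $Z$ of codimension at most $k$ with $G_aE\subseteq U$ and $G_aZ=0$ for all $a$.
\end{enumerate}
Here a subspace is \emph{graded} if it is the sum of its intersections with the $E_i$.
\end{definition}

An HSMM is a $k$-system, with $G_a=G\hat O_a$, $U=\mathrm{span}\{u_j\}$ and $Z=\mathrm{span}\{e_{i,d}:d>1\}$. The transposed operators $A_a^\top$ also form a $k$-system, with $Z^\perp$ and $U^\perp$ in place of $U$ and $Z$. This lets us treat past and future in the same way. The direct sum of two $k$-systems is a $2k$-system.

\begin{lemma}\label{lem:short}
In a $k$-system, let $U^{(j)}=U+SU+\dots+S^{j-1}U$ and $Z^{(j)}=\{v:S^lv\in Z\text{ for }0\le l<j\}$. Then $U^{(j)}$ is graded and has dimension at most $jk$, and $Z^{(j)}$ has codimension at most $jk$. For each pattern $p$ of length $j$, the operator $G_p=A_p-S^j\hat O_p$ has range in $U^{(j)}$ and vanishes on $Z^{(j)}$.
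\end{lemma}

\begin{proof}
The claims about the subspaces are immediate. For the last claim it suffices to consider a word $w$. Telescoping in the two directions gives
\[
G_w=\sum_{l=1}^jS^{j-l}\hat O_{w_{>l}}G_{w_l}A_{w_{<l}}=\sum_{l=1}^jA_{w_{>l}}G_{w_l}\hat O_{w_{<l}}S^{l-1}.
\]
The operators $\hat O_a$ preserve $U$ and $Z$. So the first sum has range in $U^{(j)}$, and the second vanishes on $Z^{(j)}$.
\end{proof}

\subsection{Summary of Results}

Put $\ell=\min\{4T,\,61k^4n_d\}$. If no bound on the durations is known, or none exists, take $\ell=4T$.

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\varepsilon,\eta\in(0,1)$. Algorithm~\ref{alg:main} takes $(kmT)^{O(k^4)}\varepsilon^{-O(1)}\log(2/\eta)$ independent sequences of length $2\ell+1$ from an arbitrary HSMM with at most $k$ states. With probability at least $1-\eta$, it returns a distribution $\hat P$ on $\Sigma^T$ within total variation distance $\varepsilon$ of the distribution of $(o_1,\dots,o_T)$. Training, evaluating $\hat P$ at any word, and sampling from $\hat P$ each take time $(kmT)^{O(k^4)}\,\mathrm{poly}(1/\varepsilon,\log(2/\eta))$.
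\end{theorem}

A \emph{marginal of order $r$} is the joint distribution of $r$ observations, which need not be consecutive.

\begin{theorem}\label{thm:order}
(a) If two HSMMs with at most $k$ states have the same marginals of order less than $12k^2$ among the first $T$ observations, then they give the same distribution to $(o_1,\dots,o_T)$.

(b) There are two binary HSMMs with $k$ states and different sequence distributions whose marginals of order less than $\lfloor k^2/4\rfloor$ all agree.
\end{theorem}

A \emph{statistical query} of tolerance $\tau$ specifies a function of a training sequence with values in $[-1,1]$, and receives its expectation up to an adversarial error of at most $\tau$ \cite{kearns}. Algorithm~\ref{alg:main} needs only such queries.

\begin{theorem}\label{thm:sq}
Let $k\ge8$ and $s=\lfloor(k-2)/6\rfloor\le T$. Suppose an algorithm makes $Q$ statistical queries of tolerance $\tau$, on sequences of any fixed length. Suppose that for every binary HSMM with at most $k$ states it returns, with probability at least $2/3$, a distribution at total variation distance less than $1/4$ from that of $(o_1,\dots,o_T)$. Then $Q/\tau^2\ge\frac23\binom Ts-1$.
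\end{theorem}

\section{Algorithm for Inference in HSMM}
\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}, using one proposition that is established in Section~\ref{sec:rank}. Replacing each duration $d$ by $\min\{d,8T+1\}$ does not change the distribution of the first $8T+1$ observations. We therefore assume $n_d\le8T+1$.

\subsection{Observable Representation}

Write $\cP=\cP_\ell$, and define $\Psi:\R^{\cP}\to E$ and $\Omega:E\to\R^{\cP}$ by
\[
\Psi c=\sum_{p\in\cP}c_pA_p\pi,\qquad(\Omega v)_p=\one^\top A_pv .
\]
Note that $\nm{\Psi c}_1\le\nm c_1$, $\nm{\Omega v}_\infty\le\nm v_1$ and $\nm{A_av}_1\le\nm v_1$. The maps $\Psi$ and $\Omega$ depend on the unknown parameters. The matrices $H=\Omega\Psi$ and $H_a=\Omega A_a\Psi$ are observable, since
\[
H[p',p]=P(pp'),\qquad H_a[p',p]=P(p\,a\,p').
\]
A spectral algorithm would now invert $H$. We use the following property instead.

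\begin{proposition}\label{prop:obs}
There is an absolute integer constant $C_1$ such that the following holds with $\Lambda=(kmT)^{C_1k^4}$. Let $0<\delta\le1/4$, $\alpha=\Lambda/\delta$ and $\zeta=\Lambda\delta^2$. For all $t\le T$ and $v,g\in E$,
\begin{align}
\sum_{w\in\Sigma^t}|\one^\top A_wv|&\le\alpha\nm{\Omega v}_\infty+\zeta\nm v_1,\label{eq:future}\\
\sum_{w\in\Sigma^t}|g^\top A_w\pi|&\le\alpha\nm{\Psi^\top g}_\infty+\zeta\nm g_\infty.\label{eq:past}
\end{align}
\end{proposition}

Inequality \eqref{eq:future} says that an error in the hidden state which sparse patterns do not detect has little effect on the future. By duality, \eqref{eq:past} says that a typical history is nearly a bounded combination of sparse ones. The errors of the algorithm will be proportional to $\alpha\zeta=\Lambda^2\delta$, which we can make small.

\subsection{Estimation and Inference}

We may assume that $1/\varepsilon$ is an integer. Set
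\[
K=\frac{6kmT^2(8T+1)}{\varepsilon},\qquad\gamma=\frac{\varepsilon}{6TK},\qquad\delta=\frac{\gamma}{36mTK^3\Lambda^2},
\]
and take $\alpha,\zeta$ from Proposition~\ref{prop:obs}. To predict a letter, the algorithm looks for bounded representations of all earlier prefixes that agree with the estimated moments. The idea of preventing error growth by solving a convex program at inference time appears in \cite{lm,gls}, where the learner has query access to the model.

\begin{algorithm}[ht]
\caption{Inference in an arbitrary HSMM}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Training sequences of length $2\ell+1$; a test word $w\in\Sigma^T$.
\STATE {\bfseries Learning phase:} Estimate $H$ and $H_a$ by the empirical frequencies $\hat H$ and $\hat H_a$.
\STATE {\bfseries Inference phase:} Let $z_0=1$, and let $c_0\in\R^{\cP}$ be the indicator of $\varnothing$.
\FOR{$t=0$ {\bfseries to} $T-1$}
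\STATE With a fixed deterministic linear programming method, find $c_1,\dots,c_t\in\R^{\cP}$ afresh such that
\begin{equation}\label{eq:lp}
\nm{c_s}_1\le2K\alpha z_s,\qquad\nm{\hat Hc_s-\hat H_{w_s}c_{s-1}}_\infty\le8K\zeta z_{s-1}\qquad(1\le s\le t).
\end{equation}
\STATE Put $y_a=(\hat H_ac_t)_\varnothing$, and normalize the positive part of $y$ to a probability vector. If \eqref{eq:lp} is infeasible or no $y_a$ is positive, use the uniform vector.
\STATE Round to a probability vector $\hat p$ with entries in $2^{-j}\mathbb Z$, where $j=\lceil\log_2(m/\gamma)\rceil$, changing each entry by at most $2^{-j}$.
\STATE $z_{t+1}=z_t\,\hat p(w_{t+1})$.
\ENDFOR
\STATE {\bfseries Output:} $\hat P(w)=z_T$.
\end{algorithmic}
\end{algorithm}

The vector $\hat p$ at step $t$ depends only on $w_1\cdots w_t$. Hence $\hat P$ is a probability distribution, and it can be sampled one letter at a time. The rounding keeps the bit length of $z_t$ polynomial, so \eqref{eq:count} gives the stated running time.

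\subsection{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Hoeffding's inequality and \eqref{eq:count}, the stated number of sequences ensures, with probability $1-\eta$, that every entry of $\hat H$ and of each $\hat H_a$ has error at most $\delta^3=\zeta/\alpha$. Assume this event.

\emph{Two norms.} Define
\[
\nm v_{\mathrm f}=\alpha\nm{\Omega v}_\infty+\zeta\nm v_1,\qquad
\nm v_{\mathrm p}=\min_c\max\big\{\nm c_1/\alpha,\ \nm{v-\Psi c}_1/\zeta\big\}.
\]
The dual of $\nm\cdot_{\mathrm p}$ is the right side of \eqref{eq:past}. For a word $u$, let $\nu(u)$ be the sum over $a\in\Sigma$ of the norms of the functionals $\one^\top A_{ua}$, dual to $\nm\cdot_{\mathrm f}$. Proposition~\ref{prop:obs} and \eqref{eq:auerbach} give
\begin{equation}\label{eq:sums}
\sum_{u\in\Sigma^t}\nm{A_u\pi}_{\mathrm p}\le kn_d\quad(t\le T),\qquad\sum_{u\in\Sigma^t}\nu(u)\le kn_d\quad(t<T).
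\end{equation}

\emph{Typical words.} For $w\in\Sigma^T$ write $v_t=A_{w_1\cdots w_t}\pi$ and $P_t=\one^\top v_t$. Call $w$ typical if
\begin{enumerate}
\item[(i)] $\nm{v_t}_{\mathrm p}\le KP_t$ for $1\le t\le T$;
\item[(ii)] $P_s\,\nu(w_{s+1}\cdots w_t)\le KP_t$ for $1\le s\le t<T$;
\item[(iii)] $P_{t-1}\le KP_t$ for $1\le t\le T$.
\end{enumerate}
The probability that one of these inequalities fails is at most $1/K$ times the sum of its left side over all prefixes of length $t$. That sum is at most $kn_d$ for (i) and (ii), by \eqref{eq:sums}, and equals $m$ for (iii). So $w$ is atypical with probability at most $3T^2mkn_d/K\le\varepsilon/2$.

Fix a typical $w$. We show by induction that
\begin{equation}\label{eq:ratio}
\Big(1-\frac\varepsilon{2T}\Big)^t\le\frac{z_t}{P_t}\le\Big(1+\frac\varepsilon{2T}\Big)^t .
\end{equation}
Suppose this holds up to some $t<T$. Then $P_s/2\le z_s\le2P_s$ for $s\le t$.

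\emph{Feasibility.} By (i), there are $c_s$ with $\nm{c_s}_1\le K\alpha P_s$ and $\nm{v_s-\Psi c_s}_1\le K\zeta P_s$. The fixed vector $c_0$ satisfies the same bounds. Since $v_s=A_{w_s}v_{s-1}$, we get $\nm{Hc_s-H_{w_s}c_{s-1}}_\infty\le2K\zeta P_{s-1}$. Using the estimated matrices adds at most $2K\zeta P_{s-1}$. Hence \eqref{eq:lp} is feasible.

\emph{Accuracy.} Take any solution of \eqref{eq:lp}, and let $r_s=\Psi c_s-A_{w_s}\Psi c_{s-1}$. Then
\[
\nm{r_s}_1\le\nm{c_s}_1+\nm{c_{s-1}}_1\le4K\alpha z_{s-1},\qquad\nm{\Omega r_s}_\infty\le12K\zeta z_{s-1}.
\]
With (iii), this gives $\nm{r_s}_{\mathrm f}\le16K\alpha\zeta z_{s-1}\le32K^2\alpha\zeta P_s$. Now $\Psi c_t-v_t=\sum_{s=1}^tA_{w_{s+1}\cdots w_t}r_s$, so by (ii),
\[
\sum_a|\one^\top A_a(\Psi c_t-v_t)|\le\sum_{s=1}^t\nu(w_{s+1}\cdots w_t)\nm{r_s}_{\mathrm f}\le32TK^3\alpha\zeta P_t .
\]
Replacing $H_a$ by $\hat H_a$ adds at most $4mK\zeta P_t$. Therefore
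\[
\sum_a|y_a-P(w_1\cdots w_ta)|\le36mTK^3\alpha\zeta P_t=\gamma P_t.
\]
Thus $y/P_t$ is within $\gamma$ in $\ell_1$ of the true conditional distribution. Taking the positive part does not increase this error, normalizing at most doubles it, and rounding adds at most $\gamma$. By (iii),
\[
\Big|\hat p(w_{t+1})-\frac{P_{t+1}}{P_t}\Big|\le3\gamma\le\frac{\varepsilon}{2T}\cdot\frac{P_{t+1}}{P_t},
\]
which proves \eqref{eq:ratio} for $t+1$.

It follows that $\hat P(w)\ge(1-\varepsilon/2)P(w)$ for typical $w$. The total variation distance $\sum_w(P(w)-\hat P(w))_+$ is then at most $\varepsilon$.
\end{proof}

\section{Rank Analysis of Observable Moments}
\label{sec:rank}

We now explain why few observations suffice. We first prove an exact statement about linear spans, and then state the stable version that yields Proposition~\ref{prop:obs}.

\subsection{Exact Rank Structure}

The next theorem is a form of low-support rank concentration, a notion from polynomial identity testing \cite{ass,fss}. Its proof uses the standard device of a least monomial.

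\begin{theorem}\label{thm:exact}
For any $k$-system and any linear functional $\beta$ on $E$, the functionals $\beta A_p$ with $p$ of length at most $T$ and order less than $3k^2$ span all $\beta A_w$ with $|w|\le T$.
\end{theorem}

\begin{proof}
Compare patterns first by length, then by order, and then lexicographically with $*$ before every letter. This is a well-ordering, and $s'<s$ implies $us'w<usw$. The \emph{least pattern} of $x\in E$ is the least $p$ with $\beta(A_px)\ne0$, if there is one. Vectors with distinct least patterns are linearly independent.

Suppose $\beta(A_wv)\neq0$ for some $|w|\le T$. The least pattern $p$ of $v$ has length at most $T$, and it suffices to show that its order is less than $3k^2$.

Consider a factorization $p=usw$ into patterns, and an operator $Y=A_s+\sum_{s'<s}c_{s'}A_{s'}$. The vector $YA_uv$ has least pattern $w$. Indeed, for $w'\le w$ every $us'w'$ is less than $p$, and so is $usw'$ unless $w'=w$. Occurrences at different positions of $p$ have different suffixes $w$, so they give linearly independent vectors. We use this twice.

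First, for $s=a*$ take $Y=A_{a*}-A_{*a}$. By Lemma~\ref{lem:short}, its range lies in $U^{(2)}$. Hence a letter is followed by $*$ at most $2k$ times in $p$, and $p$ has at most $2k+1$ maximal runs of letters.

Second, for a string $s=a_1\cdots a_k$ of $k$ letters take
\[
Y=\big(A_{a_k}-O_k(a_k)A_*\big)\cdots\big(A_{a_1}-O_1(a_1)A_*\big).
\]
Up to an operator with range in $U^{(k)}$, this equals $S^k\prod_i(\hat O_{a_i}-O_i(a_i))$. That product is zero, since its $i$th factor vanishes on $E_i$. Hence $p$ has at most $k^2$ windows of $k$ consecutive letters.

A run of $n$ letters contains at least $n-(k-1)$ such windows. So the order of $p$ is at most $k^2+(2k+1)(k-1)<3k^2$.
\end{proof}

Theorem~\ref{thm:order}(a) follows by applying this to the direct sum of the two models, with $\beta=\one^\top$, and evaluating at $(\pi,-\pi')$.

\subsection{Stable Rank Structure}

Theorem~\ref{thm:exact} gives no bound on the coefficients of the linear combinations, so it cannot be used with estimated moments. The following theorem supplies the bound.

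\begin{theorem}\label{thm:stable}
Consider a $k$-system, a norm $\nm\cdot_0$ on $E$, a number $\kappa_0\ge1$ and a functional $\beta$ such that
\[
|\beta(x)|\le\nm x_0,\qquad\sum_{w\in\Sigma^n}\nm{A_wx}_0\le\kappa_0\nm x_0\qquad(x\in E,\ n\ge0).
\]
Then for all $T\ge1$, $0\le t\le T$, $0<\delta\le1/4$ and $v\in E$,
\[
\sum_{w\in\Sigma^t}|\beta(A_wv)|\le(kT\kappa_0)^{O(k^4)}\Big(\frac1\delta\sum_{p\in\cP_{4T}}|\beta(A_pv)|+\delta^2\nm v_0\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stable}, and its idea is as follows. We measure a signed distribution of futures in two ways: with all observations visible, and after erasing most of them. Every future can be decomposed, at polynomial cost, into pieces that consist of an i.i.d.\ run followed by an element of one fixed space. Apart from constants, that space has dimension at most $2k^3$, whatever the durations. The ratios of the two norms on it must therefore leave a wide gap somewhere in a polynomial range. If a future were almost invisible after erasure, the gap would let us keep it so after each new observation, at a small additive cost. The future would then be small even with all observations visible, a contradiction.

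For short durations we also need to shorten long unobserved stretches. The next lemma is proved in Appendix~\ref{app:gaps}.

\begin{lemma}\label{lem:gaps}
In an HSMM, each $A_p$ with $p\in\cP_{4T}$ is a linear combination of operators $A_{p'}$ with $p'\in\cP_{61k^4n_d}$, with coefficients whose absolute values sum to at most $(8T+2)^{k(q+1)}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Apply Theorem~\ref{thm:stable} to $(A_a)$ with the $\ell_1$ norm, $\beta=\one^\top$ and $\kappa_0=1$. Then apply it to $(A_a^\top)$ with the $\ell_\infty$ norm and $\beta=\pi^\top$. In the second case we may take $\kappa_0=kn_d\le k(8T+1)$, because
\[
\sum_{w\in\Sigma^n}\nm{A_w^\top g}_\infty\le\one^\top(V^n)^\top|g|\le kn_d\nm g_\infty.
\]
Transposition reverses patterns, which preserves $\cP_{4T}$. By \eqref{eq:count}, and by Lemma~\ref{lem:gaps} if $\ell<4T$, each resulting sum over $\cP_{4T}$ is at most $(kmT)^{O(k^4)}$ times the corresponding maximum over $\cP_\ell$. These maxima are $\nm{\Omega v}_\infty$ and $\nm{\Psi^\top g}_\infty$.
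\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Here $\Sigma=\{-1,1\}$, and $\chi_I=\prod_{t\in I}o_t$ for a finite set $I$ of positions.

\subsection{Order of the Moments}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Let every segment, including the first, last exactly $d=\lfloor k/2\rfloor$ steps, and put $h=k-1-d$. Let state $i$ emit with mean $\mu_i$, where the $\mu_i\in(-1,1)$ are distinct. Put $W=\mathrm{diag}(\mu_i)$ and $y_l(x)=\sum_i\mu_i^lx_i$ for $x\in\R^k$. Since the Vandermonde matrix is invertible, there are $g_0,\dots,g_h\in\R^k$ such that, for $0\le l<k$, the value $y_l(g_s)$ is $1$ if $l=s+d$ and $0$ otherwise.

Let $\bar\pi$ be the uniform distribution. Define a transition matrix and two initial state distributions by
\[
Xx=y_0(x)\bar\pi+c\sum_{l=1}^hy_l(x)g_{l-1},\qquad\pi^\pm=\bar\pi\pm cg_h .
\]
The entries of each $g_s$ sum to zero, so these are stochastic for small $c>0$.

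If $I$ has $j_1,\dots,j_n$ positions in successive segments, the two expectations of $\chi_I$ differ by
\begin{equation}\label{eq:diff}
2c\,y_0\big(W^{j_n}X\cdots XW^{j_1}g_h\big).
\end{equation}
For $j\le d$ and $l\le h$ we have $y_l(W^jg_s)=y_{l+j}(g_s)$, with $l+j<k$. So unless $(s,j)=(0,d)$, we have $y_0(W^jg_s)=0$, and $XW^jg_s$ is either $0$ or $cg_{s+d-j-1}$. The index $s$ thus drops by at most one per segment, and only when $j=d$.

Consequently \eqref{eq:diff} vanishes unless $I$ contains $h+1$ whole segments, which requires $|I|\ge d(k-d)=\lfloor k^2/4\rfloor$. The expectations of the $\chi_I$ determine the marginals, so all marginals of lower order agree. When $I$ consists of the first $h+1$ segments, \eqref{eq:diff} equals $2c^{h+1}\ne0$.
\end{proof}

\subsection{Dependence on the Number of States}

We adapt the parity construction of \cite{mr}, storing the relevant positions in the durations. The query bound is the standard one for parities \cite{kearns,blum}.

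\medskip
\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We may assume the training sequences have length at least $T$. For $I\subseteq\{1,\dots,T\}$ of size $s$, let $P_I$ have density $1+\chi_I$ with respect to the uniform distribution.

This distribution comes from an HSMM. For each position of $I$, use four states of duration one, which record the emitted sign and the product of the earlier signs in $I$. The transitions choose each sign uniformly, except the last, which makes $\chi_I=1$. For each of the at most $s+1$ nonempty stretches outside $I$, use two states that remember the product and emit uniform signs. Their duration is the length of the stretch. This uses at most $6s+2\le k$ states.

Distinct $P_I$ are at distance $1/2$ on the first $T$ positions. Let the oracle return the uniform expectation whenever that answer is allowed. Fix the random bits of the algorithm, and run it with uniform answers throughout. By Parseval's identity, each answer is disallowed for at most $1/\tau^2$ sets $I$. For all the remaining sets the output is the same, and it is accurate for at most one of them. Averaging over $I$ and the random bits gives $Q/\tau^2+1\ge\frac23\binom Ts$.
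\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that every HSMM with a fixed number of states can be learned in polynomial time from ordinary training sequences. The order of the required moments is governed by the number of states alone, and no condition number enters the guarantee. Two questions remain open. The first is the best exponent of $T$, which for statistical query algorithms lies between $\Omega(k)$ and $O(k^4)$. The second is whether training sequences of length exactly $T$ suffice when durations are comparable to $T$, as they do for exact identification.

\section*{Appendix}
\appendix

\section{Analysis of the Stable Rank Structure}
\label{app:stable}

In this section we prove Theorem~\ref{thm:stable}. Fix a $k$-system. We group letters into blocks $b\in\Gamma=\Sigma^k$. Until Section~\ref{app:finish}, words and lengths refer to the alphabet $\Gamma$.

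A \emph{series} is a function $f$ from words to $E$, written as the formal sum $\sum_wf(w)\,w$. A vector of $E$ is identified with a \emph{constant} series, which is supported on $\varnothing$. Real linear combinations of words multiply series on the left by concatenation. Put
\[
(\partial_uf)(w)=f(uw),\qquad\partial_*=\sum_{b\in\Gamma}\partial_b,\qquad f_v(w)=A_wv .
\]
We regard $O_i$ as the linear combination $\sum_aO_i(a)\,a$, and let $B_i=O_i^k\in\R^\Gamma$. Then $B_i^n$ is the distribution of $n$ blocks emitted in state $i$. We write $B_i(u)$ for the coefficient of $u$ in $B_i^{|u|}$.

\subsection{Decomposition of Series}

The first lemma extends one block to a long run. Its bound does not depend on the distances between the $O_i$.

\begin{lemma}\label{lem:stretch}
For each $n\ge1$ there is a linear map $\Phi_n:\R^\Gamma\to\mathrm{span}\{B_1^n,\dots,B_k^n\}$ with $\Phi_nB_i=B_i^n$ for all $i$ and $\nm{\Phi_n}_{\ell_1\to\ell_1}\le(3kn)^k$.
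\end{lemma}

\begin{proof}
We use a noncommutative form of Newton interpolation. Define a linear map by
\[
\Phi_n'(a_1\cdots a_k)=\sum_{j=0}^{k-1}\ \sum_{l_0+\dots+l_j=kn-j}O_1^{l_0}(a_1-O_1)O_2^{l_1}\cdots(a_j-O_j)O_{j+1}^{l_j},
\]
where the $l$'s are nonnegative integers. Its norm is at most $\sum_{j<k}\binom{kn}j2^j\le(2kn+1)^{k-1}$.

Consider the telescoping identity
\[
O_i^l=O_j^l+\sum_{l'+l''=l-1}O_j^{l'}(O_i-O_j)O_i^{l''}.
\]
Apply it to $O_i^{kn}$ with $j=1$, then to the trailing powers $O_i^{l''}$ with $j=2$, and so on up to $j=k$. The final remainder terms contain all $k$ factors $O_i-O_j$, so they vanish. The other terms sum to $\Phi_n'(B_i)$. Hence $\Phi'_nB_i=B_i^n$. To obtain $\Phi_n$, precede $\Phi_n'$ by a projection of norm at most $k$ onto $\mathrm{span}\{B_i\}$.
\end{proof}

Define $J_nf=\sum_b\Phi_n(b)\,\partial_bf$. This series is supported on words of length at least $n$, and $J_n(B_ig)=B_i^ng$ for every series $g$. For $|u|=n\ge1$ put
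\[
C_\varnothing=\mathrm{Id}-J_1,\qquad K_u=\partial_u(J_n-J_{n+1}\partial_*),\qquad C_u=K_u\partial_*^{n-1}.
\]
Then $\sum_{|u|=n}u\,C_uf=J_n\partial_*^{n-1}f-J_{n+1}\partial_*^nf$. Summing over $n$ gives, for every $N$,
\begin{equation}\label{eq:expand}
f=\sum_{|u|\le N}u\,C_uf+J_{N+1}\partial_*^Nf .
\end{equation}

We next show that the coefficients $C_uf$ lie in a small space. With $G_b$ as in Lemma~\ref{lem:short}, let $g_v=\sum_bb\,f_{G_bv}$. Then
\begin{equation}\label{eq:step}
f_v=v+g_v+B_if_{S^kv}\qquad(v\in E_i).
\end{equation}
Define the spaces
\[
\cU=\{f_x:x\in U^{(k)}\},\qquad\cR=E+\cU+\{g_v:v\in E\}+\sum_iB_i\,\cU,
\]
\[
\cV=\Big\{\sum_{i=1}^k\sum_{n\ge0}B_i^nr_{i,n}:\ r_{i,n}\in\cR\Big\}.
\]
Infinite sums are allowed in $\cV$, since each word receives finitely many contributions. Write $\cR=E\oplus\cR_0$, where $\cR_0$ consists of the elements with zero constant term. The series $g_v$ depends only on $v$ modulo $Z^{(k)}$, so
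\[
\dim\cR_0\le k^2+k^2+k^3\le\Delta:=2k^3 .
\]
By inspecting the four summands of $\cR$, we also see that
\begin{equation}\label{eq:shiftR}
\partial_br=f_{r(b)}\qquad(r\in\cR,\ b\in\Gamma).
\end{equation}

\begin{lemma}\label{lem:closure}
The space $\cV$ contains every $f_v$ and is closed under every $\partial_b$. If $f\in\cV$, then $C_uf\in\cR$ for all $u$. Moreover, $\sum_{|u|=n}u\,F(C_uf)\in\cV$ for every $n\ge0$ and every linear map $F:\cR\to\cR$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:step} shows that $f_v\in\cV$. Closure under $\partial_b$ follows from \eqref{eq:shiftR} and $\partial_b(B_ig)=B_i(b)g$.

Let $\cG=\sum_bb\,\cU$. This space contains every $g_v$ and every $B_i\,\cU$. For a word $u$, possibly empty, let $Y_u=\partial_uJ_{|u|+1}$. Then
\[
Y_uf=\sum_b\big(\partial_u\Phi_{|u|+1}(b)\big)\,\partial_bf,\qquad\partial_u\Phi_{|u|+1}(b)\in\mathrm{span}\{B_i\}.
\]
So $Y_u$ kills constants, maps $\cG$ into $\sum_iB_i\,\cU$, and satisfies $Y_u(B_ig)=B_i(u)B_ig$. For $x\in U^{(k)}\cap E_i$, equation \eqref{eq:step} gives
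\[
Y_uf_x=Y_ug_x+B_i(u)(f_x-x-g_x)\in\cR.
\]
Since $U^{(k)}$ is graded, $Y_u\cR\subseteq\cR$. The operator $C_\varnothing=\mathrm{Id}-Y_\varnothing$ thus preserves $\cR$, and it kills each $B_ig$. Hence $C_\varnothing\cV\subseteq\cR$.

Now let $|u|=n\ge1$, so that $K_u=\partial_uJ_n-Y_u\partial_*$. This operator kills constants. It maps $\cG$ into $\cR$, because $\partial_uJ_n$ and $\partial_*$ both map $\cG$ into $\cU$. For any series $g$ and any $r\in\cR$,
\begin{equation}\label{eq:K}
K_u(B_i^2g)=0,\qquad K_u(B_ir)=B_i(u)r-Y_ur\in\cR .
\end{equation}
For $v\in E_i$, two applications of \eqref{eq:step} give
\[
f_v=v+g_v+B_i(S^kv+g_{S^kv})+B_i^2f_{S^{2k}v},
\]
so $K_uf_v\in\cR$. Thus $K_u\cR\subseteq\cR$, and then $K_u\cV\subseteq\cR$ by \eqref{eq:K}. As $\partial_*$ preserves $\cV$, we get $C_u\cV\subseteq\cR$.

The last claim is clear for $n=0$. For $n\ge1$, the ranges of $\Phi_n$ and $\Phi_{n+1}$ show that $C_uf=\sum_iB_i(u)r_i$ for all $u\in\Gamma^n$, with series $r_i$ that do not depend on $u$. We may restrict this sum to a linearly independent subfamily of the $B_i^n$. Each $r_i$ is then a linear combination of the $C_uf$, so $r_i\in\cR$. Hence $\sum_{|u|=n}u\,F(C_uf)=\sum_iB_i^nF(r_i)\in\cV$.
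\end{proof}

\subsection{Effect of Erasing Observations}

Suppose that $E$ carries a norm with
\begin{equation}\label{eq:kappa}
\sum_{w\in\Gamma^n}\nm{A_wx}\le\kappa\nm x\qquad(x\in E,\ n\ge0),
\end{equation}
where $\kappa\ge1$. Let $0<\theta<1$, and take an integer $\lambda\ge\max\{k,\,1/(1-\theta),\,\log(\kappa/\theta)\}$. Set
\[
\Xi=\frac{\kappa}{\theta(1-\sqrt\theta)},\qquad t_0=6\lambda^2,\qquad N=C_0\lambda^6,\qquad\phi=(3k(N+1))^k,\qquad M=4(N+1)\phi .
\]
For a large enough absolute integer constant $C_0$,
\begin{equation}\label{eq:params}
\Xi\,\theta^{t_0/2}\le\tfrac14,\qquad M\ge\max\{8t_0,\,2N,\,\sqrt\Delta\},\qquad\theta^{N/2}(\Xi M^3)^{t_0}\le M^{-7(\Delta+1)} .
\end{equation}
Indeed, $\theta\le e^{-1/\lambda}$ and $1\le\Xi\le2\lambda e^\lambda\le e^{2\lambda}$, which gives the first inequality. The second is immediate. For the third, $\log M=O(\lambda\log(C_0\lambda))$, so after taking logarithms we need only $C_0\lambda^5/2\ge O(\lambda^4\log(C_0\lambda))$.

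For a pattern $p$ over $\Gamma\cup\{*\}$, let $f(p)$ be the sum of $f$ over the matching words. For $I\subseteq\{1,\dots,n\}$, let $\omega_{n,I}(f)$ be the sum of $\nm{f(p)}$ over the patterns of length $n$ whose set of observed blocks is $I$. Let $\omega_n(f)=\sum_{w\in\Gamma^n}\nm{f(w)}$, so that $\omega_{n,I}\le\omega_n$. With $\rho=1/M$, define
\[
\ns f=\sum_n\theta^n\omega_n(f),\qquad\np f=\sum_n\theta^{n/2}\omega_n(f),\qquad
\nw f=\sum_n\theta^n\sum_I\rho^{|I|}(1-\rho)^{n-|I|}\omega_{n,I}(f).
\]
The last norm corresponds to keeping each block with probability $\rho$ and erasing it otherwise. The norm $\np\cdot$ only serves to control tails. We have $\nw f\le\ns f\le\np f$.

Left multiplication by a word $u$ multiplies $\ns\cdot$ and $\nw\cdot$ by $\theta^{|u|}$, and $\np\cdot$ by $\theta^{|u|/2}$. Splitting off the first block gives
\begin{align}
\ns f&=\nm{f(\varnothing)}+\theta\sum_b\ns{\partial_bf},\label{eq:recs}\\
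\nw f&=\nm{f(\varnothing)}+\theta\rho\sum_b\nw{\partial_bf}+\theta(1-\rho)\nw{\partial_*f}.\label{eq:recw}
\end{align}
Equation \eqref{eq:recs} also holds for $\np\cdot$, with $\sqrt\theta$ in place of $\theta$. If $r\in\cR$ or $r=f_v$, then $\partial_br=f_{r(b)}$, so \eqref{eq:kappa} gives $\omega_n(r)\le\kappa\,\omega_1(r)$ for $n\ge1$. For these series,
\begin{equation}\label{eq:Xi}
\np r\le\Xi\ns r<\infty .
\end{equation}

\begin{lemma}\label{lem:bounds}
For every series $f$ with $\np f<\infty$,
\[
\sum_{|u|\le N}\ns{u\,C_uf}\le M\ns f,\qquad\sum_{|u|\le N}\np{u\,C_uf}\le M\np f,\qquad\sum_{|u|\le N}\nw{u\,C_uf}\le M^2\nw f,
\]
and $\ns{J_{N+1}\partial_*^Nf}\le M\theta^{N/2}\np f$.
\end{lemma}

\begin{proof}
Let $1\le j\le N+1$ and $n\le j$. For either of the norms $\ns\cdot$ and $\nw\cdot$, Lemma~\ref{lem:stretch} gives
\[
\sum_{|u|=n}\nm{u\,\partial_uJ_j\partial_*^{j-1}f}\le\phi\,\theta^j\sum_b\nm{\partial_b\partial_*^{j-1}f}.
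\]
For $\ns\cdot$, the right side is at most $\phi\sum_{l\ge j}\theta^l\omega_l(f)\le\phi\ns f$. For $\nw\cdot$, equation \eqref{eq:recw} bounds it by $\phi\rho^{-1}(1-\rho)^{-N}\nw f\le2\phi M\nw f$.

Each of the $N+1$ lengths of $u$ contributes two terms of this kind, except that for $u=\varnothing$ one term is $f$ itself. This proves the first and third bounds. The second follows in the same way with $\sqrt\theta$ in place of $\theta$. The last follows from the case $j=N+1$, $n=0$, since $\sum_{l>N}\theta^l\omega_l(f)\le\theta^{N/2}\np f$.
\end{proof}

The next lemma is the central step. If a series is small after erasure, a small correction makes it much smaller after erasure, and keeps it in $\cV$.

\begin{lemma}\label{lem:round}
There are a number $\sigma\in[1,M^{7\Delta}]$ and a linear map $\Pi:\cV\to\cV$ such that $\Pi f$ has zero constant term and, whenever $\np f<\infty$,
\begin{align}
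\ns{f-\Pi f}&\le\sigma M^3\nw f,\label{eq:r1}\\
\nw{\Pi f}&\le\frac{\ns f}{\sigma M^5}+M\theta^{N/2}\np f,\label{eq:r2}\\
\np{\Pi f}&\le\Xi M^3\np f.\label{eq:r3}
\end{align}
\end{lemma}

\begin{proof}
On $\cR_0$, let $|\cdot|_{\mathrm s}$ and $|\cdot|_{\mathrm e}$ be the Euclidean norms that John's theorem associates with $\ns\cdot$ and $\nw\cdot$. Choose a basis $(r_j)$ that is orthonormal for $|\cdot|_{\mathrm e}$ and orthogonal for $|\cdot|_{\mathrm s}$. There are at most $\Delta$ numbers $|r_j|_{\mathrm s}$. So for some $\sigma\in\{1,M^7,\dots,M^{7\Delta}\}$, none of them lies in $(\sigma,\sigma M^7]$.

Define $\Theta:\cR\to\cR_0$ to be the linear map that fixes each $r_j$ with $|r_j|_{\mathrm s}>\sigma M^7$, and kills the other $r_j$ and all constants. In both $\ns\cdot$ and $\nw\cdot$, the norm of a series is the norm of its constant term plus the norm of the rest. Since $\sqrt\Delta\le M$, every $r\in\cR$ satisfies
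\begin{equation}\label{eq:theta}
\ns{r-\Theta r}\le\sigma M\nw r,\qquad\nw{\Theta r}\le\frac{\ns r}{\sigma M^6},\qquad\ns{r-\Theta r}\le M\ns r .
\end{equation}
Now define
\[
\Pi f=f-\sum_{|u|\le N}u\,(\mathrm{Id}-\Theta)C_uf=\sum_{|u|\le N}u\,\Theta C_uf+J_{N+1}\partial_*^Nf .
\]
The two expressions agree by \eqref{eq:expand}. The first lies in $\cV$ by Lemma~\ref{lem:closure}, and the second has zero constant term.

With \eqref{eq:theta} and Lemma~\ref{lem:bounds}, the first expression gives \eqref{eq:r1} and the second gives \eqref{eq:r2}. Finally, \eqref{eq:Xi} and \eqref{eq:theta} give $\np{r-\Theta r}\le\Xi M\np r$. Hence $\np{\Pi f}\le(1+\Xi M^2)\np f$, which implies \eqref{eq:r3}.
\end{proof}

\begin{lemma}\label{lem:erasure}
For every $v\in E$, we have $\ns{f_v}\le\frac14M^{7\Delta+4}\nw{f_v}$.
\end{lemma}

\begin{proof}
Suppose not. After scaling, $f=f_v$ satisfies $\ns f=1$ and $\nw f\le4/(\sigma M^4)$. Define series in $\cV$ by $h_\varnothing=f$ and $h_{wb}=\partial_b\Pi h_w$. Since $\Pi h_w$ has zero constant term, $\Pi h_w=\sum_bb\,h_{wb}$. Therefore
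\begin{equation}\label{eq:peel}
f=\sum_{|w|<t_0}w\,(h_w-\Pi h_w)+\sum_{|w|=t_0}w\,h_w .
\end{equation}
Let $s_t$, $e_t$ and $l_t$ be the sums over $|w|=t$ of $\ns{w\,h_w}$, $\nw{w\,h_w}$ and $\np{w\,h_w}$, respectively. Lemma~\ref{lem:round}, with \eqref{eq:recs} and \eqref{eq:recw}, gives
\[
s_{t+1}\le s_t+\sigma M^3e_t,\qquad e_{t+1}\le\frac{s_t}{\sigma M^4}+M^2\theta^{N/2}l_t,\qquad l_{t+1}\le\Xi M^3l_t .
\]
By \eqref{eq:Xi}, $l_0\le\Xi$. So for $t<t_0$ we have $l_t\le(\Xi M^3)^{t_0}$, and \eqref{eq:params} gives $\theta^{N/2}l_t\le1/(\sigma M^7)$. Induction on $t\le t_0$ now yields
\[
e_t\le\frac4{\sigma M^4},\qquad s_t\le1+\frac{4t}M\le2 .
\]

By \eqref{eq:r1}, the first sum in \eqref{eq:peel} has $\ns\cdot$ norm at most $4t_0/M\le1/2$. The second sum vanishes on words of length less than $t_0$. Hence $\sum_{n<t_0}\theta^n\omega_n(f)\le1/2$. On the other hand, $\sum_{n\ge t_0}\theta^n\omega_n(f)\le\theta^{t_0/2}\np f\le1/4$. This contradicts $\ns f=1$.
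\end{proof}

\subsection{Reduction to Sparse Patterns}
\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
If $t<k$, every word in $\Sigma^t$ is sparse and there is nothing to prove. Suppose next that $t=kt'$ with $t'\ge1$. Put
\[
\delta_0=\delta^{3/4}\le\tfrac12,\qquad\theta=\delta_0^{1/t'},\qquad\nm x=|\beta(x)|+\delta_0^4\nm x_0 .
\]
Then $\omega_n(f_x)\le2\kappa_0\nm x_0$, so \eqref{eq:kappa} holds with $\kappa=2\kappa_0\delta_0^{-4}$. Also $1/(1-\theta)\le2t'$. We may therefore choose $\lambda\ge4t'$ with $\lambda=O(kT\kappa_0\log(1/\delta_0))$. Write $M'=M^{7\Delta+4}=\lambda^{O(k^4)}$.

Let $\mu(v)$ be the sum of $|\beta(A_pv)|$ over the patterns of at most $4t'$ blocks in which fewer than $q$ blocks are fully observed and the others are unobserved. We split the sum that defines $\nw{f_v}$ into three parts.
\begin{itemize}
\item The terms with $n\le4t'$ and $|I|<q$ contribute at most $(4t'+1)\big(\mu(v)+\delta_0^4\kappa_0\nm v_0\big)$.
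\item For each $n\le4t'$, the sets with $|I|\ge q$ have total probability at most $(\lambda/M)^q\le M^{-q/2}\le1/M'$. Here we used $\lambda^2\le M$ and $q/2=15k^3\ge7\Delta+4$. These terms contribute at most $\ns{f_v}/M'$.
\item The terms with $n>4t'$ contribute at most $2\kappa_0\nm v_0\,\theta^{4t'}/(1-\theta)\le4t'\kappa_0\delta_0^4\nm v_0$.
\end{itemize}
Apply Lemma~\ref{lem:erasure}, and absorb the second contribution into the left side. Since $\theta^{t'}=\delta_0$, we obtain
\[
\delta_0\sum_{w\in\Sigma^t}|\beta(A_wv)|\le\ns{f_v}\le M'(8t'+1)\big(\mu(v)+\kappa_0\delta_0^4\nm v_0\big).
\]
For $j\ge1$ we have $\log^j(1/\delta_0)\le(3j)^j\delta_0^{-1/3}$. Hence $M'\le(kT\kappa_0)^{O(k^4)}\delta_0^{-1/3}$, and
\begin{equation}\label{eq:blocks}
\sum_{w\in\Sigma^t}|\beta(A_wv)|\le(kT\kappa_0)^{O(k^4)}\big(\mu(v)/\delta+\delta^2\nm v_0\big).
\end{equation}

For general $t=s+kt'$ with $0\le s<k$ and $t'\ge1$, apply \eqref{eq:blocks} at length $kt'$ to $A_uv$, and sum over $u\in\Sigma^s$. We have $\sum_u\nm{A_uv}_0\le\kappa_0\nm v_0$. The patterns $up$ that occur in $\sum_u\mu(A_uv)$ are distinct and sparse, and have length at most $s+4kt'\le4T$. This proves the theorem.
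\end{proof}

\section{Shortening of Unobserved Stretches}
\label{app:gaps}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
We first show that for every $n\ge0$ there are coefficients $c_j$ with
\begin{equation}\label{eq:power}
V^n=\sum_{0\le j<kn_d}c_jV^j,\qquad\sum_j|c_j|\le(2n+2)^k .
\end{equation}
Let $R(z)$ be the $k\times k$ matrix with entries $R(z)_{ji}=X(j|i)\sum_dD(d|i)z^d$. Since $S$ is nilpotent and $G$ factors through the vectors $u_j$, Sylvester's determinant identity gives
\[
\chi(z):=\det(\mathrm{Id}-zV)=\det(\mathrm{Id}-R(z)).
\]
In each column of $\mathrm{Id}-R(z)$, the absolute values of all coefficients sum to at most $2$. So the coefficients of $\chi$ satisfy $\sum_i|\chi_i|\le2^k$.

Let $R_j$ be the leading $j\times j$ submatrix of $R$. By Cramer's rule,
\[
\frac1{\chi(z)}=\prod_{j=1}^k\big[(\mathrm{Id}-R_j(z))^{-1}\big]_{jj}.
\]
Suppose a segment in state $j$ starts at time $0$. The coefficient of $z^l$ in the $j$th factor is the probability that a segment in state $j$ starts at time $l$, with no state above $j$ visited in between. It lies in $[0,1]$. So the coefficients $\psi_l$ of $1/\chi$ are nonnegative, and $\sum_{l\le n}\psi_l\le(n+1)^k$.

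The adjugate of $\mathrm{Id}-zV$ equals $\chi(z)\sum_jz^jV^j$ and has degree less than $kn_d$. It therefore equals $\sum_{i+j<kn_d}\chi_iz^{i+j}V^j$. Dividing by $\chi$ and comparing coefficients gives
\[
V^n=\sum_{i+j\le\min\{n,\,kn_d-1\}}\chi_i\,\psi_{n-i-j}V^j,
\]
which proves \eqref{eq:power}.

Now let $p\in\cP_{4T}$. An interval of length $k$ cannot contain letters on both sides of a run of at least $kn_d$ stars. So $p$ has at most $q+1$ maximal runs of this kind. Apply \eqref{eq:power} to each of them. The resulting coefficients have absolute sum at most $(8T+2)^{k(q+1)}$.

Each resulting pattern is sparse, because the covering intervals can be moved with the letters. All its runs of stars are shorter than $kn_d$. Its length is therefore at most $qk+(q+1)kn_d\le61k^4n_d$.
\end{proof}

\end{document}
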